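# Sharp regularity of optimal controls for nonsmooth linear-convex problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how regular the optimal control of a normal linear-convex problem must be when the running cost is nonsmooth and strongly convex in the control. Its second differences of step $r$ are $O(r)$ in $L^2$, and yet it can be nowhere differentiable. The estimate follows from the adjoint inclusion with the joint subdifferential in state and control. It is false for extremals of the classical nonsmooth maximum principle. Nothing is assumed about the number, order or independence of the state constraints. For two neighbouring classes of problems we identify the optimal controls exactly: they are the $C^{1/2}$ functions when joint convexity is dropped, and the $H^1$ functions when the dynamics and running cost are smooth.

## I. INTRODUCTION

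Clarke's nonsmooth maximum principle [2], [3] differentiates the data with respect to the state alone. De Pinho and Vinter [4] used instead the joint subdifferential in state and control, an idea developed in [5], [6]. Biswas and de Pinho [1] combined the joint inclusion with the Weierstrass condition for state constrained problems. Unlike the classical principle, theirs is sufficient, in normal form, for linear-convex problems with costs such as $|x-u|$.

Here we ask what these optimal controls look like. *How regular are they, and does the joint inclusion detect regularity that the classical one misses?*

For costs that are smooth in the control, regularity has a long history. Hager [7] proved Lipschitz continuity under first order, linearly independent state constraints. Galbraith and Vinter [8] required only positive linear independence (see also [9]), and Bonnans [10] treated constraints of any fixed order under an independence condition. Bettiol and Frankowska [11] obtained Hölder continuity for smooth constraints and sufficiently smooth Hamiltonians, and a weaker property for nonsmooth constraints. Sobolev estimates for elliptic problems appear in [12], and singular minimizers of merely continuous Lagrangians in [13]. We know of no corresponding theory for jointly convex nonsmooth costs.

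We show that the answer for such costs is the Besov space $B^1_{2,\infty}$, that it is sharp, and that the classical principle cannot yield it. For smooth problems, our method gives $H^1$ regularity with no order or independence condition. This too is sharp, even for $C^\infty$ data.

Several ingredients are borrowed. Comparing a solution with its translates is Nirenberg's method (see [15] for convex problems), and the monotonicity behind (8) is Rockafellar's [14]. Theorem 3.3(i) exploits the classical fact that bounded pure second derivatives do not bound the mixed one. Our last construction adapts Nash's spirals [16].

## II. PRELIMINARIES

### A. Notation

We write $\partial$ and $N$ for the limiting subdifferential and normal cone, and $\partial^C$ and $N^C$ for Clarke's. Set $\Delta_r v(t)=v(t+r)-v(t)$. A function $u\in L^2(0,1)$ belongs to $B^1_{2,\infty}$ if

$$\int_0^{1-2r}|\Delta_r^2u(t)|^2\,dt\le Cr^2\qquad(0<r<1/2).\tag{1}$$

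The spaces $H^s$ are the $L^2$ Sobolev spaces. Constants $C$ may depend on the data, the process and its multipliers, but not on times, intervals or step sizes. Controls are identified when they agree almost everywhere.

### B. The Problem

We study

$$(P)\quad\begin{cases}\text{Minimize } l(x(0),x(1))+\int_0^1L(x,u)\,dt\quad\text{subject to}\\ \dot x=f(x,u),\quad u(t)\in U\quad\text{a.e.},\\ h(x(t))\le0\ \text{ for all }t,\qquad (x(0),x(1))\in E,\end{cases}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^k$. Hypotheses involving the state are needed only on an open convex set $X$ containing the trajectory. Two of them hold throughout.

- **B1** The functions $f,L,l$ are locally Lipschitz, $E$ is closed and $U$ is compact.
- **B2** The function $h+K|x|^2$ is convex for some $K\ge0$.

Thus $h$ may be any convex function, or the maximum of finitely many $C^{1,1}$ functions. We call $(P)$ *linear-convex* if $f$ is affine and $U,E,l,L,h$ are convex. Time dependent $f,L,h$ are handled by adding a state $\tau$ with $\dot\tau=1$ and $\tau(0)=0$.

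### C. Assumptions

In the convex case we use the following hypotheses, where $c>0$.

- **C1** The set $U$ is convex, $f(x,u)=f_0(x)+G(x)u$ with $f_0,G\in C^{1,1}$, and $L(x,\cdot)-c|\cdot|^2$ is convex for each $x$.
- **C2** The function $L+K|x|^2$ is convex in $(x,u)$.
- **C3** The function $L+K|x|^2-c|u|^2$ is convex in $(x,u)$.

A linear-convex problem satisfies **C2**, and for it **C1** means just strong convexity in the control. These two hypotheses do not imply **C3**, as Theorems 3.1 and 3.3(i) will show.

### D. Auxiliary Results

Put $\mathcal H(x,u,q)=\langle q,f(x,u)\rangle-\lambda_0L(x,u)$. The following is contained in the main theorem of [1].

**Theorem 2.1.** *Let $(x,u)$ be a strong local minimum of $(P)$. There exist $\lambda_0\ge0$, $p\in W^{1,1}$ and a finite measure $\mu\ge0$, not all zero, and a Borel function $\gamma$, with the following properties. Set $m(t)=\int_{[0,t)}\gamma\,d\mu$ for $t<1$, $m(1)=\int_{[0,1]}\gamma\,d\mu$, and $q=p+m$. Then*

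- [EI] $(-\dot p,0)\in\partial^C_{x,u}\mathcal H(x,u,q)-\{0\}\times N^C_U(u)$ *a.e.;*
- [W] $u(t)$ *maximizes* $\mathcal H(x(t),\cdot,q(t))$ *over* $U$ *a.e.;*
- [T] $(p(0),-q(1))\in(N_E+\lambda_0\partial l)(x(0),x(1))$;
- [S] $h(x(t))=0$ *and* $\gamma(t)\in\partial^Ch(x(t))$ *for $\mu$-a.e. $t$.*

An admissible process satisfying these conditions with $\lambda_0=1$ is a *normal extremal*. A *classical normal extremal* is defined in the same way, with [EI] replaced by

$$-\dot p\in\partial_x^C\mathcal H(x,u,q)\quad\text{a.e.}\tag{2}$$

For either kind, $x$ and $p$ are Lipschitz and $m$ has bounded variation.

We also need some standard facts on differences. For $v\in L^2(\mathbb R)$ define

$$\omega_j(\delta)^2=\frac1\delta\int_0^\delta\|\Delta_r^jv\|_2^2\,dr .$$

By Plancherel's theorem this is comparable to $\int\min\{1,|\delta\xi|\}^{2j}|\hat v|^2d\xi$. Consequently:

- $\|\Delta_\delta^jv\|_2\le C\omega_j(\delta)$;
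- $\omega_1=O(\delta)$ implies $v\in H^1$;
- $\omega_j=O(\delta^\theta)$ implies $v\in H^s$ for $s<\theta$, with a corresponding bound on the norm.

The identities $\Delta_{2r}=2\Delta_r+\Delta_r^2$ and $\Delta_{2r}^2=4\Delta_r^2+(4+\Delta_r)\Delta_r^3$ give the Marchaud type inequalities (cf. [17])

$$2\omega_1(\delta)\le\omega_1(2\delta)+\omega_2(\delta),\qquad 4\omega_2(\delta)\le\omega_2(2\delta)+4\omega_3(\delta).\tag{3}$$

Finally, Campanato's criterion [18] says that $u\in C^{1/2}[0,1]$ if $\iint_{I^2}|u(t)-u(s)|^2\,ds\,dt\le C|I|^3$ for every interval $I\subset[0,1]$.

## III. MAIN RESULTS

### A. Convex Case

**Theorem 3.1.** *Assume **C1** and **C2**, and let $(x,u)$ be a normal extremal. Then*

$$u\in C^{1/2}\cap B^1_{2,\infty},$$

*and in particular $u\in H^s$ for all $s<1$. If **C3** also holds, then $u\in H^1$.*

Normality cannot be omitted. If $\ddot y=u$, $|u|\le1$, and the endpoint conditions prescribe the longest possible rest-to-rest transfer, the only admissible control is discontinuous.

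### B. Nonconvex Case

Without convexity we use the quadratic form of [W]: for some $c>0$, almost every $t$ and all $v\in U$,

$$\mathcal H(x(t),v,q(t))\le\mathcal H(x(t),u(t),q(t))-c|v-u(t)|^2.\tag{4}$$

Under **C1** this follows from [W].

**Theorem 3.2.** *Let $(x,u)$ be a normal extremal of either kind satisfying (4). Then $u\in C^{1/2}$. If $f$ and $L$ are $C^{1,1}$, then $u\in H^1$.*

### C. Linear-Convex Problems and Sharpness

**Theorem 3.3.** *Each of the following scalar functions $g$ is, on $[0,1]$, the unique optimal control of a problem satisfying **C1**, and the optimal process is a normal extremal.*

*(i) Any bounded continuous $g:\mathbb R\to\mathbb R$ with $\sup|\Delta_r^2g|\le Cr$ for all $r>0$. The problem is linear-convex and has no state constraint.*

*(ii) Any $g\in C^{1/2}$. The problem has affine dynamics and no state constraint.*

*(iii) Any $g\in H^1$. The problem is linear-convex, with $L=u^2/2$, and has an admissible process along which $h<0$.*

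Part (i) applies to $g(t)=\sum_j2^{-j}\cos(2^jt)$, which is nowhere differentiable [19], [20]. So (1) cannot be improved to $H^1$, or to bounded variation. Parts (ii) and (iii) are exact converses of the $C^{1/2}$ conclusion of Theorem 3.2 and of the two $H^1$ conclusions.

The next result separates the two maximum principles.

**Theorem 3.4.** *There is a linear-convex problem satisfying **C1** with a classical normal extremal such that, for some $r_j\downarrow0$,*

$$\min_{0\le t\le1-2r_j}\frac{|\Delta_{r_j}^2u(t)|}{r_j}\longrightarrow\infty .$$

*Its control is therefore not in $B^1_{2,\infty}$ on any subinterval.*

Even $C^\infty$ data do not improve the exponent $1/2$.

**Example.** For $j\ge1$ let $I_j=[2^{-j},2^{1-j}]$. Let $\chi_j\ge0$ be rescaled copies of one smooth bump, supported inside $I_j$ and equal to $1$ on its middle half. Set $k_j=2^{j^3}$ and $\rho_j=2^{-j^2}/k_j$. In the middle half of $I_j$ choose an interval $T_j$ of length $2^{-j-1}\rho_j/k_j$.

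Define $g(0)=0$, $g'=\sum k_j\mathbf 1_{T_j}$ and $Y(t)=\int_0^tg$. Let $P_j$ be the quadratic polynomial agreeing with $Y$ on $T_j$. Then $P_j\ge Y$ on $I_j$, since $Y''\le k_j$ there. The functions

$$\rho=\sum\rho_j\chi_j,\qquad\beta=\sum\rho_j\chi_jP_j$$

are $C^\infty$, because the $N$th derivatives of their $j$th terms are $O(2^{jN-j^2})$.

Let $\mu$ have density $\sum(k_j/\rho_j)\mathbf 1_{T_j}$. Its mass is $\kappa=1/2$, and $g'\,dt=\rho\,d\mu$. With $R>\max|g|$, consider

$$\begin{cases}\text{Minimize }\kappa\sigma(0)+\frac12\int_0^1u^2dt\quad\text{subject to}\\ \dot\sigma=0,\quad\dot y=u,\quad|u|\le R,\quad\rho(t)y-\beta(t)\le\sigma,\\ y(0)=0,\quad y(1)=Y(1).\end{cases}$$

The process $(\sigma,y,u)=(0,Y,g)$ is admissible. Every admissible process satisfies $\rho(y-Y)\le\sigma(0)$ $\mu$-a.e. After an integration by parts, its excess cost is

$$\kappa\sigma(0)-\int\rho\,(y-Y)\,d\mu+\frac12\int_0^1(u-g)^2dt\ \ge\ \frac12\int_0^1(u-g)^2dt.\tag{5}$$

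So $g$ is the unique optimal control. It has the normal multipliers $\mu$, $p_\sigma=\kappa$ and $q_y=g$. Since $k_j|T_j|^{1-\alpha}\to\infty$ for $\alpha>1/2$, it is not Hölder continuous of any exponent above $1/2$. ∎

## IV. PROOFS OF THE MAIN RESULTS

The state constraint enters only through the next proposition, which compares the trajectory with its chords. Set

$$\mathcal M(r)=\int_0^{1-r}\langle\Delta_rm,\Delta_r\dot x\rangle\,dt .$$

**Proposition 1.** *For a normal extremal of either kind the following hold.*

*(i) For every closed interval $I\subset[0,1]$,*

$$\iint_{I^2}\langle m(t)-m(s),\dot x(t)-\dot x(s)\rangle\,ds\,dt\le C|I|^3\mu(I).$$

*(ii) If $\mathcal E$ is measurable and $0\le\mathcal E(r)\le\mathcal M(r)+Cr^\theta$ with $0<\theta\le2$, then $\int_0^\delta\mathcal E\,dr\le C\delta^{1+\theta}$ for $\delta\le1/2$.*

*Proof.* Let $\ell$ be the affine function agreeing with $x$ at the ends of $I$. The double integral equals

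$$2|I|\int_I\langle m,\dot x-\dot\ell\rangle\,dt=2|I|\int_I\langle\gamma,\ell-x\rangle\,d\mu .$$

By [S] and **B2**, for $\mu$-a.e. $t\in I$ and every $s\in I$,

$$\langle\gamma(t),x(s)-x(t)\rangle\le h(x(s))+K|x(s)-x(t)|^2\le C|I|^2 .$$

Now $\ell(t)$ is a convex combination of two such points $x(s)$. This proves (i).

Apply (i) to $I=[\alpha,\alpha+2\delta]\cap[0,1]$ and integrate over $\alpha\in\mathbb R$. The result is $\int_0^{2\delta}(2\delta-r)\mathcal M(r)\,dr\le C\delta^4$. Hence

$$\delta\int_0^\delta\mathcal E\,dr\le\int_0^{2\delta}(2\delta-r)\mathcal E\,dr\le C\delta^{2+\theta}.\qquad∎$$

### A. Proof of Theorem 3.2

Let subscripts denote times, and put

$$\Box\phi=\phi(x_t,u_t)-\phi(x_t,u_s)-\phi(x_s,u_t)+\phi(x_s,u_s).$$

Add (4) at $t$, with $v=u_s$, to (4) at $s$, with $v=u_t$. For almost all $s$ and $t$ this gives

$$2c|u_t-u_s|^2\le\langle q_t-q_s,f(x_t,u_t)-f(x_t,u_s)\rangle+\langle q_s,\Box f\rangle-\Box L .$$

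The difference $f(x_t,u_t)-f(x_t,u_s)$ is $O(|u_t-u_s|)$, and it also equals $\dot x_t-\dot x_s+O(|t-s|)$. Splitting $q=p+m$, we obtain

$$\begin{aligned}2c|u_t-u_s|^2\le{}&\langle m_t-m_s,\dot x_t-\dot x_s\rangle+C(|\Box f|+|\Box L|)\\&+C|t-s|\,(|u_t-u_s|+|m_t-m_s|).\end{aligned}\tag{6}$$

By **B1**, every term on the right except the first is $O(|t-s|)$. Proposition 1(i) and Campanato's criterion give $u\in C^{1/2}$.

Extend $u$ to a continuous, compactly supported function on $\mathbb R$ that is Lipschitz outside $[0,1]$. From now on $\omega_j$ refers to this extension. Since $u\in C^{1/2}$, for $j\le3$ and small $r$ we have

$$\|\Delta_r^ju\|_2^2\le\int_0^{1-jr}|\Delta_r^ju|^2dt+Cr^2.\tag{7}$$

Suppose now that $f,L\in C^{1,1}$. Then $|\Box f|+|\Box L|\le C|t-s||u_t-u_s|$. Moreover $\int_0^{1-r}|\Delta_rm|\,dt\le Cr$. So (6) and Young's inequality yield

$$c\int_0^{1-r}|\Delta_ru|^2dt\le\mathcal M(r)+Cr^2 .$$

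Proposition 1(ii) and (7) give $\omega_1=O(\delta)$, and hence $u\in H^1$. ∎

### B. Proof of Theorem 3.1

By Theorem 3.2, both $u$ and $\dot x$ are $C^{1/2}$, and (7) holds. We proceed in four steps.

**Step 1: monotonicity.** Put $z=(x,u)$, $\Lambda=L+K|x|^2$ and

$$\zeta=(\dot p+2Kx,0)+Df(z)^Tq .$$

The function $\zeta$ is bounded, and [EI] says that $\zeta\in\partial\Lambda(z)+\{0\}\times N_U(u)$. By **C2**, for almost every $t$ the convex function

$$D_t(w)=\Lambda(w)-\Lambda(z(t))-\langle\zeta(t),w-z(t)\rangle$$

is nonnegative on $X\times U$. This is the only use of the joint inclusion. Since $D_t(z(t+r))+D_{t+r}(z(t))=\langle\Delta_r\zeta,\Delta_rz\rangle(t)$, we have

$$0\le D_t(z(t+r))\le\langle\Delta_r\zeta,\Delta_rz\rangle(t)\quad\text{a.e.}\tag{8}$$

Define $\mathcal E(r)=\int_0^{1-r}\langle\Delta_r\zeta,\Delta_rz\rangle\,dt\ge0$.

**Step 2: an upper bound for $\mathcal E$.** Write $\Delta=\Delta_r$ and $\Delta G=\Delta_r(G\circ x)$, and let the subscript $+$ denote evaluation at $t+r$. Taylor's formula in $x$ gives

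$$Df(z_+)\Delta z=\Delta\dot x+\Delta G\,\Delta u+O(r^2),\qquad Df(z)\Delta z=\Delta\dot x-\Delta G\,\Delta u+O(r^2).$$

Therefore

$$\langle\Delta\zeta,\Delta z\rangle=\frac d{dt}\langle\Delta p,\Delta x\rangle+\langle\Delta m,\Delta\dot x\rangle+\langle q+q_+,\Delta G\,\Delta u\rangle+O(r^2).$$

The first term integrates to $O(r^2)$, since $p$ and $x$ are Lipschitz. Let $\phi_r=r^{-1}(\Delta G)^T(q+q_+)$ on $[0,1-r]$, and $\phi_r=0$ elsewhere. These functions are uniformly bounded, and

$$\mathcal E(r)\le\mathcal M(r)+Cr^2+r\left|\int\langle\phi_r,\Delta_ru\rangle\,dt\right|.\tag{9}$$

Under **C3** we have $\mathcal E(r)\ge2c\int_0^{1-r}|\Delta_ru|^2dt$. Young's inequality then absorbs the last term of (9), and $u\in H^1$ follows as in the preceding proof. In the remaining steps **C3** is not assumed.

**Step 3: third differences.** Let $z_j=z(t+jr)$ and

$$(x',u')=\tfrac14(z_0+3z_2),\qquad(x'',u'')=\tfrac14(3z_1+z_3).$$

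These two points differ by $\frac14\Delta_r^3z(t)$. The function $D_t(x',\cdot)$ is strongly convex, and it is nonnegative at $(u'+u'')/2$. Also $D_t$ is convex, Lipschitz on compact sets uniformly in $t$, and zero at $z_0$. Hence

$$\frac c2|u''-u'|^2\le D_t(x',u')+D_t(x',u'')\le\sum_{j=1}^3D_t(z_j)+C|x''-x'| .$$

To handle the last term, note that $\Delta_r^3x(t)=\int_t^{t+r}\Delta_r^2\dot x\,ds$, and that $|\Delta_r^2\dot x|\le C(r+|\Delta_r^2u|)$ by **C1**. Integrating in $t$ and using (7) and (8), we find for small $r$

$$\|\Delta_r^3u\|_2^2\le C\Big(\sum_{j=1}^3\mathcal E(jr)+r^2+r\|\Delta_r^2u\|_2\Big).$$

Suppose that the last term of (9) is $O(r^\theta)$, with $0<\theta\le2$. Averaging over $r\in(0,\delta)$ and applying Proposition 1(ii), we get for small $\delta$

$$\omega_3(\delta)^2\le C\big(\delta^\theta+\delta\,\omega_2(\delta)\big).\tag{10}$$

**Step 4: iteration.** We use the following elementary remark. Let $a\ge0$ be bounded on $[\delta_0,\infty)$ and satisfy $a(\delta)\le\vartheta a(2\delta)+C$ for $\delta<\delta_0$, where $\vartheta<1$. Then $a$ is bounded.

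Since $u\in C^{1/2}$, inequality (10) holds with $\theta=3/2$, and $\omega_2=O(\delta^{1/2})$. Thus $\omega_3=O(\delta^{3/4})$. By (3) and the remark, $\omega_2$ and then $\omega_1$ are also $O(\delta^{3/4})$. In particular $u\in H^{2/3}$.

The functions $r^{-1}\Delta G$ are averages of $\frac d{dt}G(x(t))$, so they are uniformly bounded in $C^{1/2}$. As $q$ has bounded variation, $\|\Delta_s\phi_r\|_2\le Cs^{1/2}$ uniformly in $r$. Hence the $\phi_r$ are bounded in $H^{1/3}(\mathbb R)$, and

$$\left|\int\langle\phi_r,\Delta_ru\rangle\,dt\right|\le r\int|\xi||\hat\phi_r||\hat u|\,d\xi\le Cr\|\phi_r\|_{H^{1/3}}\|u\|_{H^{2/3}}\le Cr .$$

So (10) holds with $\theta=2$, which gives $\omega_3(\delta)\le C\delta+\omega_2(\delta)/4$. Substituting in (3), we obtain

$$\frac{\omega_2(\delta)}\delta\le\frac23\,\frac{\omega_2(2\delta)}{2\delta}+C .$$

The remark yields $\omega_2=O(\delta)$. This implies (1), and $u\in H^s$ for $s<1$. ∎

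### C. Proof of Theorem 3.3

We construct running costs by conjugation. Let $J=[-1,2]$. Let $S:J\times\mathbb R^k\to\mathbb R$ be Lipschitz and differentiable in its second variable $\eta$, with $\nabla_\eta S(\tau,\cdot)$ Lipschitz of rank $M>0$ for every $\tau$. Define

$$L_S(\tau,u)=\sup_\eta\big\{\langle\eta,u\rangle-S(\tau,\eta)-M|\eta|^2\big\}.$$

The function $S+M|\eta|^2$ is strongly convex in $\eta$, with $3M$-Lipschitz gradient. Therefore:

- $L_S$ is finite and locally Lipschitz;
- $L_S(\tau,\cdot)-|\cdot|^2/(6M)$ is convex;
- $L_S$ is jointly convex if $S$ is concave in $\tau$.

Moreover, the unique maximizer of $\langle\eta,\cdot\rangle-L_S(\tau,\cdot)$ is

$$u=\nabla_\eta S(\tau,\eta)+2M\eta.\tag{11}$$

**Parts (i) and (ii).** In case (ii), extend $g$ to $\mathbb R$ by constants. Convolve $g$ with an even mollifier at scale $2^{-j}$ in case (i), and at scale $4^{-j}$ in case (ii). Successive differences give $g=\sum_{j\ge0}g_j$, where

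$$|g_j|\le C2^{-j},\qquad|g_j'|\le C2^j,\qquad\text{and, in case (i),}\quad|g_j''|\le C2^j .$$

Choose a smooth $\Psi$ with $\Psi(w)=w$ for $|w|\le1$ and $\Psi(w)=0$ for $|w|\ge2$. Put

$$S(\tau,\eta)=\sum_{j\ge0}2^{-j}\Psi(2^j\eta)\,g_j(\tau)-A\tau^2 .$$

The series and its $\eta$-derivative converge uniformly, and $S_\eta(\tau,0)=g(\tau)$. For $\eta\ne0$ the sum is locally finite, and at most two of the numbers $\Psi''(2^j\eta)$ are nonzero. So $S_\eta$ is Lipschitz in $\eta$, uniformly in $\tau$. Since $\sum_j|\Psi(2^j\eta)|\le C$, the function $S$ is Lipschitz in $\tau$. For the same reason, in case (i) it is concave in $\tau$ once $A$ is large.

Now minimize $\int_0^1L_S(\tau,u)\,dt$ subject to $\dot\tau=1$, $\dot y=u$, $\tau(0)=y(0)=0$ and $|u|\le R$, where $R>\sup|g|$. Take $h\equiv-1$. By (11), $g(t)$ is the unique minimizer of $L_S(t,\cdot)$, so $g$ is the unique optimal control. In Theorem 2.1 we have $\mu=0$, and $\lambda_0=0$ would force $p=0$. The extremal is therefore normal.

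**Part (iii).** Put $Y(t)=\int_0^tg$ and

$$w(s)=1+\sup_{t\ne s}\frac{|g(t)-g(s)|}{|t-s|}.$$

The Hardy–Littlewood maximal theorem gives $w\in L^2(0,1)$. With the convention $1/\infty=0$, define the convex Lipschitz function

$$h(\tau,\sigma,y)=\sup_{0\le s\le1}\left\{s\tau-\frac{s^2}2+\frac{|y-Y(s)-g(s)(\tau-s)|}{w(s)}\right\}-\sigma .$$

Since $|Y(t)-Y(s)-g(s)(t-s)|\le w(s)(t-s)^2/2$, we have $h(t,t^2/2,Y(t))=0$ on $[0,1]$.

Let $d\mu=w|g'|\,dt$, which has finite mass $\kappa$, and let $\rho=\operatorname{sgn}(g')/w$. Minimize $\kappa\sigma(0)+\frac12\int_0^1u^2dt$ subject to $h\le0$ and

$$\dot\tau=1,\quad\dot\sigma=\tau,\quad\dot y=u,\quad|u|\le R,\quad\tau(0)=y(0)=0,\quad y(1)=Y(1),$$

where $R>\max|g|$. The trajectory $(t,t^2/2,Y)$ is admissible, and increasing $\sigma(0)$ makes $h$ negative along it.

For any admissible process, the choice $s=t$ in the definition of $h$ gives $\rho(y-Y)\le\sigma(0)$. Since $g'\,dt=\rho\,d\mu$, inequality (5) shows that $g$ is the unique optimal control. Normal multipliers are given by $\mu$ and

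$$\gamma=(t-\rho g,\,-1,\,\rho),\qquad p_\sigma=\kappa,\qquad p_y=g(0),\qquad\dot p_\tau=-q_\sigma,\quad q_\tau(1)=0 .$$

Indeed, $\gamma(t)$ is a subgradient of $h$ at $(t,t^2/2,Y(t))$, while $q_y=g$ and $q_\sigma(1)=0$. ∎

### D. Proof of Theorem 3.4

Choose a smooth $\Psi:\mathbb R^3\to\mathbb R^3$ equal to the identity on the unit ball and to zero outside the ball of radius $2$. Let $M$ bound $|\Psi|$, $|D\Psi|$ and $|D^2\Psi|$. Set $\kappa_0=8M+1$ and, for $j\ge1$,

$$b_j=\frac1{j+1},\qquad\kappa_j=\kappa_{j-1}+\frac{b_j}2,\qquad a_j=\sqrt{\kappa_{j-1}/\kappa_0}.$$

Then $\sum b_j^2<1$, whereas $1\le a_j\to\infty$.

**Step 1: induction.** We construct smooth curves $p_j:J\to\mathbb R^3$ and smooth functions $S_j:J\times\mathbb R^3\to\mathbb R$ such that:

- (a) $1\le|p_j'|^2\le1+2\sum_{1\le i\le j}b_i^2\le3$;
- (b) $\partial_\tau^2S_j\le0$ everywhere, and $\partial_\tau^2S_j<-\kappa_j$ on the graph of $p_j$;
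- (c) $|D_\eta^2S_j|\le M$ everywhere, and $D_\eta^2S_j=0$ near that graph.

Start with $p_0(\tau)=(\tau,0,0)$ and $S_0=-\kappa_0\tau^2$. Given stage $j-1$, choose smooth orthonormal fields $N_1,N_2$ orthogonal to $p_{j-1}'$. For a large frequency $\nu_j$ put

$$e_j=\cos(\nu_j\tau)N_1+\sin(\nu_j\tau)N_2,\qquad\varepsilon_j=\frac{a_j}{\nu_j},\qquad w=\frac{\eta-p_{j-1}(\tau)}{\varepsilon_j},$$

$$p_j=p_{j-1}+\frac{b_j}{\nu_j}e_j,\qquad R_j=\varepsilon_j^2\langle e_j,\Psi(w)\rangle,\qquad S_j=S_{j-1}+R_j .$$

Let $\nu_j\to\infty$ with the earlier stages fixed. Then $e_j'=\nu_j\tilde e_j+O(1)$, where $\tilde e_j$ is a unit vector orthogonal to $p_{j-1}'$, and $e_j''=-\nu_j^2e_j+O(\nu_j)$. Thus $|p_j'|^2=|p_{j-1}'|^2+b_j^2+o(1)$, which gives (a). Also, uniformly in $(\tau,\eta)$,

$$\begin{aligned}\partial_\tau^2R_j={}&-a_j^2\langle e_j,\Psi(w)\rangle-2a_j\langle\tilde e_j,D\Psi(w)p_{j-1}'\rangle\\&+\langle e_j,D^2\Psi(w)[p_{j-1}',p_{j-1}']\rangle+o(1).\end{aligned}\tag{12}$$

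For large $\nu_j$ this is at most $\kappa_0a_j^2=\kappa_{j-1}$.

The function $R_j$ is supported in the tube $|w|\le2$, which shrinks to the graph of $p_{j-1}$. For large $\nu_j$ we therefore have $\partial_\tau^2S_{j-1}<-\kappa_{j-1}$ and $D_\eta^2S_{j-1}=0$ throughout this tube. Since $|D_\eta^2R_j|\le M$, the global bounds in (b) and (c) follow.

On the graph of $p_j$ we have $w=(b_j/a_j)e_j$, so $|w|\le1/2$ and $\Psi$ is the identity nearby. Hence $D_\eta^2R_j=0$ near this graph. On it, (12) reduces to $-a_jb_j+o(1)<-b_j/2$. This completes (b) and (c).

**Step 2: the limit.** Put $r_j=\pi/\nu_j$ and $\varepsilon_0=1$. At stage $j$ take $\nu_j$ so large that, in addition,

$$\|R_j\|_{C^1}\le2^{-j},\qquad\varepsilon_j\le\frac{\varepsilon_{j-1}}{10},\qquad\Big|\Delta_{r_j}^2\sum_{i=1}^j\varepsilon_ie_i\Big|\ge2\varepsilon_j\ \text{ on }[0,1].$$

The last condition can be met because $\Delta_{r_j}^2e_j=4e_j+o(1)$, while the earlier terms contribute $O(\nu_j^{-2})=o(\varepsilon_j)$.

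The curves $p_j$ converge to a curve $p$ that is Lipschitz of rank $2$. The functions $S_j$ converge in $C^1$ to a Lipschitz function $S$ that is concave in $\tau$, with $\nabla_\eta S$ Lipschitz of rank $M$ in $\eta$.

Since $|p-p_{j-1}|\le\frac12\sum_{i\ge j}\varepsilon_i<\varepsilon_j$, we have $\nabla_\eta R_j(t,p(t))=\varepsilon_je_j(t)$. Formula (11) at $(t,p(t))$ thus defines the control

$$u^*=2Mp+\sum_{j\ge1}\varepsilon_je_j .$$

The terms with index above $j$ contribute at most $\frac49\varepsilon_j$ to a second difference. Therefore

$$|\Delta_{r_j}^2u^*|\ge\varepsilon_j-8Mr_j=(a_j/\pi-8M)\,r_j\quad\text{on }[0,1].\tag{13}$$

**Step 3: the problem.** Put $y^*(t)=\int_0^tu^*$. Take the state $(\tau,y)\in\mathbb R\times\mathbb R^3$ and the control $(u,v)$ in a large closed ball of $\mathbb R^6$. Following the use of $|x-u|$ in the example of [1], [5], minimize

$$\int_0^1\big(L_S(\tau,u)+2|y-v|+|y-v|^2\big)\,dt$$

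subject to $\dot\tau=1$, $\dot y=u$, $\tau(0)=0$, $y(0)=0$ and $y(1)=y^*(1)$, with $h\equiv-1$. This problem is linear-convex and satisfies **C1**.

Consider the process with state $(t,y^*)$ and control $(u^*,y^*)$. Take $\lambda_0=1$, $\mu=0$ and the costate $(p_\tau,p)$, where $\dot p_\tau=-S_\tau(t,p(t))$ and $p_\tau(1)=0$. Condition [W] follows from (11), and [T] and [S] are immediate.

It remains to check (2). Its $y$-component reads $|\dot p|\le2$, which holds. For the $\tau$-component, observe that

$$L_S(\tau,u^*(t))\ge\langle p(t),u^*(t)\rangle-S(\tau,p(t))-M|p(t)|^2,$$

with equality at $\tau=t$. So $\dot p_\tau(t)$ is a subgradient of $L_S(\cdot,u^*(t))$ at $t$, as required. The process is a classical normal extremal, and (13) proves the theorem. ∎

## V. CONCLUSIONS

For normal problems that are strongly convex in the control, joint convexity of a nonsmooth running cost raises the regularity of the optimal control from half a derivative to one derivative in the sense of (1). It gives no pointwise differentiability. The joint adjoint inclusion implies (1) and the classical one does not, so the two principles differ in regularity as well as in sufficiency.

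The classes $C^{1/2}$ and $H^1$ are attained exactly. For linear-convex problems, the class of optimal controls contains both the Zygmund class of Theorem 3.3(i) and $H^1$, and it lies in $C^{1/2}\cap B^1_{2,\infty}$. We have not characterized it exactly.

## REFERENCES

[1] M. H. A. Biswas and M. d. R. de Pinho, A variant of nonsmooth maximum principle for state constrained problems, arXiv:1303.3933.

[2] F. H. Clarke, The maximum principle under minimal hypotheses, *SIAM J. Control Optim.* 14, 1976.

[3] R. B. Vinter, *Optimal Control*, Birkhäuser, 2000.

[4] M. d. R. de Pinho and R. B. Vinter, An Euler–Lagrange inclusion for optimal control problems, *IEEE Trans. Automat. Control* 40, 1995.

[5] M. d. R. de Pinho, M. M. A. Ferreira and F. A. C. C. Fontes, An Euler–Lagrange inclusion for optimal control problems with state constraints, *J. Dynam. Control Systems* 8, 2002.

[6] F. Clarke and M. d. R. de Pinho, The nonsmooth maximum principle, *Control Cybernet.* 38, 2009.

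[7] W. W. Hager, Lipschitz continuity for constrained processes, *SIAM J. Control Optim.* 17, 1979.

[8] G. N. Galbraith and R. B. Vinter, Lipschitz continuity of optimal controls for state constrained problems, *SIAM J. Control Optim.* 42, 2003.

[9] I. A. Shvartsman and R. B. Vinter, Regularity properties of optimal controls for problems with time-varying state and control constraints, *Nonlinear Anal.* 65, 2006.

[10] J. F. Bonnans, Lipschitz solutions of optimal control problems with state constraints of arbitrary order, *Ann. Acad. Rom. Sci. Ser. Math. Appl.* 2, 2010.

[11] P. Bettiol and H. Frankowska, Hölder continuity of adjoint states and optimal controls for state constrained problems, *Appl. Math. Optim.* 57, 2008.

[12] E. Casas, M. Mateos and B. Vexler, New regularity results and improved error estimates for optimal control problems with state constraints, *ESAIM Control Optim. Calc. Var.* 20, 2014.

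[13] R. Gratwick and D. Preiss, A one-dimensional variational problem with continuous Lagrangian and singular minimizer, arXiv:1002.3070.

[14] R. T. Rockafellar, Generalized Hamiltonian equations for convex problems of Lagrange, *Pacific J. Math.* 33, 1970.

[15] F. Santambrogio, Regularity via duality in calculus of variations and degenerate elliptic PDEs, *J. Math. Anal. Appl.* 457, 2018.

[16] J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* 60, 1954.

[17] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[18] S. Campanato, Proprietà di hölderianità di alcune classi di funzioni, *Ann. Scuola Norm. Sup. Pisa* 17, 1963.

[19] G. H. Hardy, Weierstrass's non-differentiable function, *Trans. Amer. Math. Soc.* 17, 1916.

[20] A. Zygmund, Smooth functions, *Duke Math. J.* 12, 1945.
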